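# A phase transition for linear causal disentanglement via soft interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear causal disentanglement explains observed variables as linear mixtures of $q$ latent variables that are related by a directed acyclic graph. Under soft interventions the model is not identifiable. We ask how much of it is identifiable when the latent graph is random. With $m$ soft interventions per node, the answer changes abruptly at edge density $m/(m+1)$. Below this density, all but logarithmically many latent variables are identifiable, together with their parents and edge weights. We find the leading constant and give a polynomial-time recovery algorithm. Above this density, at most logarithmically many variables are identifiable. At the threshold, the number of identifiable variables has order $q^{1/3}$ and a Weibull limit law. The proofs rest on an exact combinatorial description, for every graph, of what soft interventions determine. Two observed variables suffice if the errors are non-Gaussian, and covariance matrices suffice if the mixing is injective.

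**MSC classes.** 62H22, 62R01, 05C80, 05B35, 68Q32.

## 1 Introduction

An experiment often alters a causal mechanism without switching it off. This paper is about what such experiments reveal when the causal variables are hidden. We work with *linear causal disentanglement* (LCD) [SSBU23], in which $p$ observed variables $X$ and $q$ latent variables $Z$ satisfy
$$X=FZ,\qquad Z=\Lambda Z+\epsilon .$$
The errors $\epsilon_1,\dots,\epsilon_q$ are independent. The matrix $\Lambda$ is *supported on* a directed acyclic graph (DAG) $\mathcal G$, meaning that its $(k,j)$ entry vanishes unless $j\to k$ is an edge. The case $\Lambda=0$ is independent component analysis (ICA), and the case $F=I$ is a linear structural equation model.

Leyes Carreno, Meroni and Seigal [LMS24] proved that one perfect intervention per node identifies a generic non-Gaussian LCD model, for all $p,q\ge2$. They also proved that no number of soft interventions identifies all the parameters, and for this reason they recover parameters algorithmically only in the perfect case. Their negative result does not say whether a few latent variables are lost or nearly all of them. We answer this question for the random DAGs on which such methods are usually tested.

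**The setup.** Let $p,q\ge 2$ and $m\ge1$. We label the nodes of $\mathcal G$ by $[q]=\{1,\dots,q\}$, so that edges go from smaller to larger labels. The labels are not observed. We write $\operatorname{pa},\operatorname{ch},\operatorname{an},\operatorname{de}$ for parents, children, ancestors and descendants. Intervals such as $(j,q]$ are intervals of integers.

A *model* on $\mathcal G$ consists of $F\in\mathbb R^{p\times q}$, matrices $\Lambda_0,\dots,\Lambda_m$ supported on $\mathcal G$, and error distributions. The entries of the $\Lambda_t$ at edges are the *weights*. The observational context uses $\Lambda_0$. For $k\in[q]$ and $t\in[m]$, context $(k,t)$ is a soft intervention on $Z_k$. It replaces row $k$ of $\Lambda_0$ by row $k$ of $\Lambda_t$, and it changes the distribution of $\epsilon_k$. We see the distribution of $X$ in each context. We know which context is observational, but not the targets of the others.

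**Assumption 1.1.**

(a) All errors are centered and non-Gaussian, with finite moments.

(b) The entries of $F$ and the weights are algebraically independent over the countable field $\mathbb K$ generated by the cumulants of the errors.

(c) Each intervention changes some cumulant of order at least $3(q-1)$ of the error at its target.

We call such a model *generic*. This is a version of [LMS24, Assumption 1.2]. Part (b) holds almost surely if the parameters are drawn from a density.

Fix a generic model. A *rival* is a generic model, on any DAG, with the same distribution in every context. We always reorder and rescale the latent variables of a rival so that its matrix $F(I-\Lambda_0)^{-1}$ is the true one, which is possible by Proposition 2.1. Genericity of rivals plays the role of faithfulness: special weights on the transitive closure of $\mathcal G$ always fit the data.

**Definition 1.2.** The variable $Z_k$ is *identifiable* if it is the same linear combination of the errors in every rival. That is, all rivals have the same $k$-th row of $(I-\Lambda_0)^{-1}$.

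For injective $F$, this says that $Z_k$ is a known linear function of $X$. Let $\mathcal G(q,\rho)$ be the Erdős–Rényi DAG [BE84], which contains each edge $j\to k$ with $j<k$ independently with probability $\rho\in(0,1)$.

**Problem 1.3.** How many latent variables are identifiable when $\mathcal G\sim\mathcal G(q,\rho)$, and can they be computed efficiently?

**Main results.** We fix $m$ and $\rho$, let $q\to\infty$, and write *whp* for "with probability tending to one". Set
$$\rho_c=\frac m{m+1},\qquad \alpha_1=\rho\log\frac1\rho,\qquad \alpha_2=D(\rho_c\|\rho),\qquad \alpha=\min(\alpha_1,\alpha_2),$$
where $D(x\|y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$.

**Theorem 1.4.** Let $N$ be the number of identifiable latent variables in a generic model on $\mathcal G\sim\mathcal G(q,\rho)$.

(a) If $\rho<\rho_c$, then $(q-N)/\log q\to1/\alpha$ in probability. For each $\theta>0$, whp every rival has the true parents and the true incoming weights at all nodes $k\le q-(1+\theta)\alpha^{-1}\log q$.

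(b) If $\rho=\rho_c$, then for every $x>0$,
$$\mathbb P\big(N>xq^{1/3}\big)\longrightarrow\exp\Big(-\frac4{3\pi}x^{3/2}\Big).$$

(c) If $\rho>\rho_c$, there is a constant $C$ such that whp $N\le C\log q$. Moreover, resampling every pair $j<k$ with $k-j>C\log q$ gives whp the DAG of a rival.

Thus a single soft intervention per node determines nearly the whole latent model at density $0.49$, and nearly none of it at density $0.51$. A uniformly random DAG with a given order is exactly critical. Below the threshold, recovery is also efficient.

**Theorem 1.5.** Let $\rho<\rho_c$. Given the matrices of Proposition 2.1, Algorithm 1 uses $q^{O(1)}$ exact arithmetic operations. For $\mathcal G\sim\mathcal G(q,\rho)$ it returns, whp, the DAG of a rival and all the identifiable variables.

Both theorems come from a criterion that holds for every DAG. For $S,T\subseteq[q]$, put
$$\overline T=T\cup\operatorname{ch}(T),\qquad \phi_S(T)=|T|-(m+1)\,|\overline T\setminus S| .$$
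The function $\phi_S$ is supermodular, so it has a unique largest maximizer $U(S)$. This set can be found by a minimum cut computation. Define
$$\operatorname{cl}(S)=S\cup\overline{U(S)},\qquad U_j=U(\operatorname{ch}(j)),$$
and let $\mathcal G^*$ be the graph in which the set of children of $j$ is $\operatorname{cl}(\operatorname{ch}(j))$.

**Theorem 1.6.** Consider a generic model on any DAG $\mathcal G$.

(a) A DAG $\mathcal H$ is the DAG of a rival if and only if $\mathcal H^*=\mathcal G^*$.

(b) The latent variables $Z'$ of a rival satisfy $Z_k=Z'_k+\sum_{j:\,k\in U_j}c_{kj}Z'_j$, and for some rival all these coefficients are non-zero. Hence $Z_k$ is identifiable if and only if $k\notin\bigcup_jU_j$.

When $q\le p$, all three theorems also hold for Gaussian errors. They hold as well when the $mq$ interventions are replaced by $m$ contexts that each change every mechanism (Proposition 2.2). In the latter setting, *two contexts in total* identify all but $O(\log q)$ latent variables whenever $\rho<1/2$.

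**Related work.** One soft intervention per node determines the transitive closure of $\mathcal G$ [SSBU23]. The paper [LMS24] goes further, reducing the problem to a linear system and testing the compatibility of a DAG by rank conditions. That system is our starting point. Corollary 3.3 gives the combinatorial description of compatibility sought in [LMS24, Problem 5.1].

The strongest guarantees that we know for linear models under soft interventions are those of Jin and Syrgkanis [JS23] and Chen, Liu and Wang [CLW26]. They treat injective $F$, and recover the DAG, and the variables up to the *surrounded-node ambiguity* of [VAS+23]. They require the weight vectors at each node $k$ to affinely span $\mathbb R^{\operatorname{pa}(k)}$. On $\mathcal G(q,\rho)$ this takes order $q^2$ single-node interventions or order $q$ general contexts, and [JS23] shows that order $q^2$ interventions are necessary in the worst case. Theorem 1.4 lowers these numbers to $O(q)$ and $O(1)$ for random DAGs, at the cost of $O(\log q)$ nodes. Theorem 1.6 extends the surrounded-node ambiguity to every $m$. Other positive results for one soft intervention per node assume non-linear mechanisms [VAS+23] or additional faithfulness conditions [ZSG+23].

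Our rank computation uses the classical link between generic matrices and matchings [Edm67, Ore55], and $U(S)$ is a part of a Dulmage–Mendelsohn decomposition [DM58]. The algorithm borrows the idea of sequential decoding of tree codes [Woz57, Sch96]. An ordered structure also allows efficient recovery up to the counting bound in spatially coupled compressed sensing [DJM13].

**Outline.** Section 2 reduces the distributions to a tuple of matrices. Section 3 proves Theorem 1.6, Section 4 proves Theorem 1.4, and Section 5 proves Theorem 1.5. Open problems are in Section 6, and pseudocode is in Appendix A.

## 2 From distributions to matrices

Define
$$A=F(I-\Lambda_0)^{-1},\qquad M_t=(\Lambda_t-\Lambda_0)(I-\Lambda_0)^{-1},$$
so that $M_0=0$ and
$$I-\Lambda_t=(I-M_t)(I-\Lambda_0).\tag{1}$$
The entry $(M_t)_{kj}$ is a sum over the paths from $j$ to $k$. For a generic model and $t\ge1$, it is non-zero exactly when $j\in\operatorname{an}(k)$.

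In context $(k,t)$, the matrix $I-\Lambda_0$ is replaced by $(I-e_ke_k^\top M_t)(I-\Lambda_0)$. The inverse of the first factor is $I+e_ke_k^\top M_t$. So the matrix that maps the errors to $X$ has columns
$$a_j+(M_t)_{kj}\,a_k,\qquad j\in[q],\tag{2}$$
where $a_j$ is the $j$-th column of $A$. Models with the same errors and the same $A,M_1,\dots,M_m$ therefore have the same distributions.

### 2.1 Coupling contexts

The converse is essentially [LMS24, Proposition 2.4]. We include a proof under our form of the assumptions.

**Proposition 2.1.** The distributions of a generic model determine $q$, the intervention targets, and $A,M_1,\dots,M_m$, up to relabeling and a rescaling $A\mapsto AD$, $M_t\mapsto D^{-1}M_tD$ with $D$ diagonal.

*Proof.* Suppose a matrix has pairwise non-collinear columns $a_1,\dots,a_q$. For $d\ge3(q-1)$, the $d$-th cumulant $\sum_j\kappa_d(\epsilon_j)a_j^{\otimes d}$ then determines its non-zero terms [LMS24, Proposition 2.1]. A non-Gaussian variable with finite moments has infinitely many non-zero cumulants [Mar39], so every column occurs for some such $d$.

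Since $F$ is generic and $p\ge2$, the columns in each context are pairwise non-collinear. For the same reason, the $j$-th vector in (2) is collinear with $a_i$ only if $i=j\notin\operatorname{an}(k)$. In each context we thus obtain $q$ lines, and a sequence of terms on each line. Among the lines common to the observational context and context $(k,t)$, only that of $a_k$ has a changed term. This finds the target. We number contexts with the same target in the order in which they are given. Choosing a vector $a_j$ on each observational line fixes the scaling.

Let $\omega(y)$ be the determinant of the first two coordinates of $y$ and $a_k$. For $j\ne k$, applying $\omega^{\otimes d}$ to the $j$-th term gives $\kappa_d(\epsilon_j)\omega(a_j)^d$ in both contexts. The non-zero numbers of this form are distinct, by Assumption 1.1(b). They match the line of $a_j$ to the line of $a_j+(M_t)_{kj}a_k$, which determines $(M_t)_{kj}$. ∎

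### 2.2 The injective case

**Proposition 2.2.** Let $q\le p$ and keep Assumption 1.1(b). In each of the following settings, the distributions determine $A,M_1,\dots,M_m$ up to relabeling and rescaling.

(a) The errors are Gaussian, and each intervention changes the error variance at its target.

(b) There are only $m+1$ contexts. Context $t$ uses the whole matrix $\Lambda_t$ and has its own errors, which satisfy Assumption 1.1(a).

*Proof.* (a) We follow the idea of [SSBU23]. Restrict to the column space of $F$, and scale the observational errors to unit variance. The rows $v_k$ of $A^{-1}$ are orthonormal for the observational covariance. Context $(k,t)$ changes the precision matrix by
$$s\,(v_k-w)^{\otimes2}-v_k^{\otimes2},\qquad w=\textstyle\sum_i(M_t)_{ki}v_i,\quad 0<s\ne1 .$$
This matrix has range $\operatorname{span}(v_k,w)$.

Suppose that the vectors $\pm v_i$ are known for $i$ in a set $P$ that is closed under taking ancestors. Project the range onto their orthogonal complement. The image is a line exactly when $k\notin P$ and $\operatorname{an}(k)\subseteq P$, and then it is spanned by $v_k$. By induction we find every $\pm v_k$ and every target. We then know $s(v_k-w)^{\otimes2}$, which determines $w$ because $w\perp v_k$.

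(b) By (1), the mixing matrix of context $t$ is $A(I-M_t)^{-1}$. ICA recovers it up to the order and scale of its columns. Multiplying its pseudo-inverse by $A$ gives $I-M_t$ up to the order and scale of its rows. As in [SHHK06], only one order of the rows has no zero on the diagonal, and the unit diagonal fixes the scales. ∎

In both settings, $A$, the $M_t$ and the errors determine the distributions. From now on we use only these matrices, so everything below applies to both settings.

## 3 Recovery via soft interventions

We first note that
$$U(S)\subseteq S\cup\operatorname{de}(S).\tag{3}$$
Indeed, split any set $T$ into $T_1=T\cap(S\cup\operatorname{de}(S))$ and $T_0=T\setminus T_1$. Then $T_0$ is disjoint from $S\cup\overline{T_1}$, so $\phi_S(T)\le\phi_S(T_1)-m|T_0|$. In particular $U_j\subseteq\operatorname{de}(j)$, and $\mathcal G^*$ is a DAG lying between $\mathcal G$ and its transitive closure.

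### 3.1 A linear system

Define a linear map $\Psi:(\mathbb R^q)^{m+1}\to(\mathbb R^q)^m$ and vectors $\mu_j$ by
$$\Psi(x_0,\dots,x_m)=\big(x_t-(I-M_t)x_0\big)_{t\in[m]},\qquad \mu_j=(M_te_j)_{t\in[m]}.$$
By (1), parameters $F',\Lambda'_0,\dots,\Lambda'_m$ give the matrices $A,M_1,\dots,M_m$ if and only if $F'=A(I-\Lambda'_0)$ and
$$\Psi(\Lambda'_0e_j,\dots,\Lambda'_me_j)=\mu_j\qquad\text{for all }j\in[q].\tag{4}$$
Let $\mathbb R^S$ be the space of vectors supported on $S$, and put
$$L(S)=\Psi\big((\mathbb R^S)^{m+1}\big),\qquad K(S)=\{c\in\mathbb R^q:(I-\Lambda_t)c\in\mathbb R^S\text{ for }t=0,\dots,m\}.$$
We have $L(S\cup S')=L(S)+L(S')$. By (1), the kernel of $\Psi$ consists of the tuples $((I-\Lambda_t)c)_{t=0}^m$ with $c\in\mathbb R^q$. Hence
$$\dim L(S)=(m+1)|S|-\dim K(S).\tag{5}$$

**Proposition 3.1.** For a generic model and any $S\subseteq[q]$,
$$\dim K(S)=\max_T\phi_S(T),\qquad \operatorname{cl}(S)=\{k:L(\{k\})\subseteq L(S)\},\qquad K(\operatorname{cl}(S))=\mathbb R^{U(S)}.$$

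*Proof.* The space $K(S)$ is the kernel of the matrix whose rows are the $k$-th rows of $I-\Lambda_t$, for $k\notin S$ and $0\le t\le m$. Row $(k,t)$ is non-zero in column $i$ exactly when $k\in\overline{\{i\}}$. Each row has one entry equal to $1$, and all other non-zero entries of the matrix are algebraically independent. So distinct non-zero terms in the expansion of a minor are distinct monomials, and they cannot cancel.

The rank is therefore the size of a maximum matching of columns to rows. By the defect form of Hall's theorem [Ore55], the number of unmatched columns is the maximum, over sets $T$ of columns, of $|T|$ minus the number of rows that meet $T$. That number of rows is $(m+1)|\overline T\setminus S|$. This proves the first formula.

By (5) we obtain
$$\dim L(S)=\min_T\big((m+1)|S\cup\overline T|-|T|\big).$$
Adding $k$ to $S$ leaves this minimum unchanged if and only if $k\in S\cup\overline T$ for some minimizer $T$. The largest minimizer is $U(S)$, which gives the second formula.

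In particular $L(\operatorname{cl}(S))=L(S)$, and this space has dimension $(m+1)|\operatorname{cl}(S)|-|U(S)|$. So $\dim K(\operatorname{cl}(S))=|U(S)|$, by (5). Each $I-\Lambda_t$ maps $\mathbb R^{U(S)}$ into $\mathbb R^{\operatorname{cl}(S)}$, and the third formula follows. ∎

**Proposition 3.2.** For a generic model and $S\subseteq(j,q]$, we have $\mu_j\in L(S)$ if and only if $L(\operatorname{ch}(j))\subseteq L(S)$.

*Proof.* The true weights solve (4), so $\mu_j\in L(\operatorname{ch}(j))$. This gives one direction.

For the other, let $\mathbb K_j$ be the field generated by the weights of the edges that start in $(j,q]$. The columns of $M_t$ indexed by $(j,q]$ have entries in $\mathbb K_j$. Hence $L(S)$ is cut out by linear forms over $\mathbb K_j$. Let $\omega$ be one of them, and suppose $\mu_j\in L(S)$. The restriction of $\omega\circ\Psi$ to $(\mathbb R^{\operatorname{ch}(j)})^{m+1}$ is a linear form over $\mathbb K_j$ that vanishes at the weights of the edges out of $j$. These weights are algebraically independent over $\mathbb K_j$, so the restriction is zero. ∎

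A rescaling replaces $L(S)$ by $D^{-1}L(S)$, $K(S)$ by $D^{-1}K(S)$, and $\mu_j$ by a non-zero multiple of $D^{-1}\mu_j$. So both propositions hold for rescaled generic models, and in particular for rivals.

### 3.2 Identifiability of the DAG and the variables

*Proof of Theorem 1.6.* (a) Consider a rival on $\mathcal H$. It has the same matrices $M_t$, so $\mathcal H$ has the same transitive closure as $\mathcal G$, and the spaces $L(S)$ are the same. By Proposition 3.1, the two DAGs have the same operator $\operatorname{cl}$. Applying Proposition 3.2 to each of the two models gives
$$L(\operatorname{ch}_{\mathcal H}(j))=L(\operatorname{ch}_{\mathcal G}(j))\qquad\text{for all }j.\tag{6}$$
Hence $\mathcal H^*=\mathcal G^*$.

Next we show that every DAG $\mathcal H$ satisfying (6) carries a rival. Such a DAG is contained in $\mathcal G^*$. Let $r=\sum_j\dim L(\operatorname{ch}_{\mathcal G}(j))$, write $e(\cdot)$ for the number of edges, and let $\mathbb K(M)$ be the field generated over $\mathbb K$ by the entries of the $M_t$. The solutions of (4) supported on $\mathcal H$ form a non-empty affine space. It is defined over $\mathbb K(M)$ and has dimension $s=(m+1)e(\mathcal H)-r$.

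For $\mathcal H=\mathcal G$, this space contains the true weights, which have transcendence degree $(m+1)e(\mathcal G)$ over $\mathbb K$. So $\mathbb K(M)$ has transcendence degree at least $r$ over $\mathbb K$.

For general $\mathcal H$, choose a real solution $\Lambda'$ whose $s$ free coordinates are algebraically independent over $\mathbb K(F,\Lambda)$. The field $\mathbb K(\Lambda')$ contains $\mathbb K(M)$ and these coordinates, so its transcendence degree is at least $r+s=(m+1)e(\mathcal H)$. Thus the new weights are algebraically independent. The entries of $A$ are algebraically independent over $\mathbb K(\Lambda,\Lambda')$, and hence so are those of $F'=A(I-\Lambda_0')$. Keeping the errors, we obtain a rival.

The DAG $\mathcal G^*$ satisfies (6), so it carries a rival and has the same operator $\operatorname{cl}$ as $\mathcal G$. This conclusion holds for every DAG. If $\mathcal H^*=\mathcal G^*$, then $\mathcal H$ and $\mathcal G$ therefore share the operator $\operatorname{cl}$, and their child sets have the same closures. This gives (6).

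(b) Given a solution $\Lambda'$ of (4), let $B=(I-\Lambda_0)^{-1}(I-\Lambda'_0)$. Then $Z=BZ'$, and (1) gives
$$I-\Lambda'_t=(I-\Lambda_t)B,\qquad\text{that is,}\qquad (I-\Lambda_t)(B-I)=\Lambda_t-\Lambda'_t .\tag{7}$$
Conversely, any $B$ defines a solution through (7). That solution is supported on $\mathcal G^*$ if and only if, for each $j$,
$$(B-I)e_j\in K(\operatorname{cl}(\operatorname{ch}(j)))=\mathbb R^{U_j}.\tag{8}$$
Every rival is supported on $\mathcal G^*$, which proves the formula for $Z_k$. The rival constructed above for $\mathcal H=\mathcal G^*$ is a generic point of the affine space (8) over $\mathbb K(\Lambda)$. So all its entries $B_{kj}$ with $k\in U_j$ are non-zero. ∎

Following [LMS24], call a DAG $\mathcal H$ with the same transitive closure as $\mathcal G$ *compatible* if (4) has a solution supported on $\mathcal H$, generic or not. Propositions 3.1 and 3.2 give the following.

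**Corollary 3.3.** The DAG $\mathcal H$ is compatible if and only if $\operatorname{ch}_{\mathcal G}(j)\subseteq\operatorname{cl}_{\mathcal G}(\operatorname{ch}_{\mathcal H}(j))$ for all $j$.

**Example 3.4.** Let $m=1$ and let $\mathcal P$ be the path $1\to2\to3\to4$. Then $U_1=\emptyset$, $U_2=\{3,4\}$ and $U_3=\{4\}$. So $Z_1$ and $Z_2$ are identifiable, and $\mathcal P^*$ has the one extra edge $2\to4$.

Now let $\mathcal G$ be $\mathcal P$ together with the edge $1\to3$. Then $U_1=\{2,3,4\}$ and $\mathcal G^*$ is complete. The path is not compatible with $\mathcal G$, since $\operatorname{cl}(\{2\})=\{2\}$. This agrees with the classes listed in [LMS24, Example 3.16].

The example also shows that the ranks in [LMS24, Definition 3.14] should be taken in $M_1$, not in $(I-\Lambda_0)^{-1}$. For this $\mathcal G$, the submatrix with rows $\{3,4\}$ and columns $\{1,2\}$ has rank two in the former and rank one in the latter.

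**Remark 3.5.** Suppose $m$ exceeds every in-degree. If $k\in\overline T\setminus S$, then deleting $k$ and its parents from $T$ increases $\phi_S$. Hence $U_j=\{k:\overline{\{k\}}\subseteq\operatorname{ch}(j)\}$. These are the nodes *surrounded* by $j$, so we recover the ambiguity of [VAS+23, JS23]. A surrounded node lies in $U_j$ for every $m$, since adding it to a set that omits it increases $\phi_{\operatorname{ch}(j)}$.

## 4 Random DAGs

A parameter count suggests the threshold. If $n$ nodes come after $j$, then equation $j$ of (4) imposes $mn$ conditions on about $(m+1)\rho n$ weights. To prove Theorem 1.4, we keep a running balance of unknowns and conditions along the order of the nodes.

### 4.1 A random walk

**Definition 4.1.** A DAG on $[q]$ is *$(\eta,h)$-regular* if the following hold.

(R1) Whenever $|V|=|V'|=h$ and $\max V<\min V'$, there is an edge from $V$ to $V'$.

(R2) Let $J$ be an interval. For all distinct $i,j<\min J$, the sets
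$$J\cap\operatorname{ch}(i)\setminus\operatorname{ch}(j)\qquad\text{and}\qquad J\setminus(\operatorname{ch}(i)\cup\operatorname{ch}(j))$$
have sizes within $\eta|J|+h$ of $\rho(1-\rho)|J|$ and $(1-\rho)^2|J|$, respectively. For all $i<\min J$ the set $J\cap\operatorname{ch}(i)$ has size within $\eta|J|+h$ of $\rho|J|$, and so does $J\cap\operatorname{pa}(k)$ for all $k>\max J$.

(R3) If $k-j\ge h$, then $j\in\operatorname{an}(k)$.

**Proposition 4.2.** For each $\eta>0$ there is a constant $C$ such that $\mathcal G(q,\rho)$ is whp $(\eta,h)$-regular with $h=\lceil C\log q\rceil$.

*Proof.* Property (R1) fails with probability at most $q^{2h}(1-\rho)^{h^2}$. Property (R2) concerns $O(q^4)$ binomial variables. By Hoeffding's inequality, each leaves its range with probability at most $2\exp(-2(\eta|J|+h)^2/|J|)\le2e^{-8\eta h}$. Paths of length two show that (R3) fails with probability at most $q^2(1-\rho^2)^{h-1}$. For large $C$ the total tends to zero. ∎

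We always take $\eta\le\rho(1-\rho)/2$. Implied constants depend on $m$, $\rho$ and $\eta$. For $S\subseteq[q]$ and $0\le v\le q$, define
$$W_S(v)=(m+1)\,|S\cap[v]|-mv .$$
This walk goes up by $1$ at nodes of $S$ and down by $m$ at the other nodes. The next two results say that $U_j$ is, up to a small error, the set of nodes after the minimum of a walk.

**Proposition 4.3.** Assume (R1), and put $U=U(S)$ and $b=(m+2)h$. Let $u$ be the $h$-th smallest element of $U$, or $u=q$ if $|U|<h$. Then each of
$$W_S(u)-\min W_S,\qquad |(u,q]\setminus U|,\qquad \big|[u]\cap\overline U\setminus S\big|$$
is at most $b$.

*Proof.* Call these three non-negative numbers $y_1,y_2,y_3$. For every $v$ we have $\phi_S((v,q])=W_S(q)-W_S(v)$. Hence $\phi_S(U)\ge W_S(q)-\min W_S$.

By (R1), fewer than $h$ nodes of $(u,q]$ lie outside $\overline U$. So
$$|U|\le h+(q-u)-y_2,\qquad |\overline U\setminus S|\ge|(u,q]\setminus S|-h+y_3 .$$
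This gives $\phi_S(U)\le W_S(q)-W_S(u)+b-y_2-(m+1)y_3$. Comparing the two bounds, $y_1+y_2+(m+1)y_3\le b$. ∎

Write $W_j$ and $u_j$ for the walk and the node $u$ when $S=\operatorname{ch}(j)$. By (3), either $u_j>j$ or $u_j=j=q$.

**Proposition 4.4.** For an $(\eta,h)$-regular DAG there is $H=O(h)$ such that
$$(u_j+H,q]\subseteq U_j\subseteq(u_j-H,q]\qquad\text{for all }j.$$
In particular, $|N-\min_ju_j|\le H$.

*Proof.* Suppose $U_j\neq\emptyset$ and let $i=\min U_j$. The set $(i,u_j]\cap\operatorname{ch}(i)\setminus\operatorname{ch}(j)$ has at most $b$ elements, by Proposition 4.3. It has at least $(\rho(1-\rho)-\eta)(u_j-i)-h$ elements, by (R2). So $u_j-i=O(h)$, which gives the second inclusion.

Enlarge $H$ so that $(\rho-\eta)H-h>b$. A node $k>u_j+H$ then has more than $b$ parents in $(u_j,k)$. One of them lies in $U_j$, by Proposition 4.3. Thus $(u_j+H,q]\subseteq\overline{U_j}$, and adding this interval to $U_j$ does not change $\overline{U_j}$. Since $U_j$ is a maximizer, it already contains the interval.

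The last claim follows from Theorem 1.6(b). ∎

### 4.2 Above the threshold

*Proof of Theorem 1.4(c).* Choose $\eta$ with $\delta=(m+1)(\rho-\eta)-m>0$. For a regular DAG, Proposition 4.3 and (R2) give
$$b\ge W_j(u_j)-W_j(j)\ge\delta(u_j-j)-(m+1)h .$$
So $u_j-j=O(\log q)$. By Proposition 4.4, there is a constant $C$ such that whp $N\le C\log q$ and $k\in U_j$ whenever $k-j>C\log q$.

Call such pairs *long*, and let $\mathcal H$ be $\mathcal G$ with all long pairs added as edges. Whp $\mathcal G\subseteq\mathcal H\subseteq\mathcal G^*$. Then $\mathcal H$ satisfies (6), so $\mathcal H^*=\mathcal G^*$. The resampled DAG $\mathcal G'$ also has distribution $\mathcal G(q,\rho)$, and it gives the same $\mathcal H$. Hence whp $(\mathcal G')^*=\mathcal H^*=\mathcal G^*$, and Theorem 1.6(a) applies. ∎

### 4.3 At the threshold

Consider a walk that starts at $0$ and has independent, identically distributed, centered steps, with variance $\sigma^2>0$ and finite third absolute moment. Let $V_n$ be its maximum over $n$ steps. Nagaev [Nag70] proved that
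$$\sup_{y\ge0}\Big|\mathbb P(V_n\le y)-\Big(2\Phi\big(\tfrac y{\sigma\sqrt n}\big)-1\Big)\Big|=O(n^{-1/2}),\tag{9}$$
where $\Phi$ is the standard normal distribution function. By Doob's inequality, $V_n/\sqrt n$ is bounded in $L^2$. So (9) also gives $\mathbb EV_n\sim\sigma\sqrt{2n/\pi}$.

*Proof of Theorem 1.4(b).* The walk $W_j$ decreases until time $j$. After that, its steps are independent and centered, with variance $m$. Different walks depend on different edges, so they are independent.

Let $n=\lfloor xq^{1/3}\rfloor$. For $j<n$, set
$$Y_j=W_j(n)-\min_{j\le v\le n}W_j(v),\qquad Y'_j=W_j(n)-\min_{n\le v\le q}W_j(v).$$
Suppose that the DAG is regular. By Proposition 4.3, $Y'_j>Y_j+b$ implies $u_j>n$, and $Y'_j<Y_j-b$ implies $u_j<n$. For $j\ge n$ we always have $u_j>n$. Therefore
$$\prod_{j<n}\mathbb P(Y'_j>Y_j+b)-o(1)\ \le\ \mathbb P\big(\min_ju_j>n\big)\ \le\ \prod_{j<n}\mathbb P(Y'_j\ge Y_j-b)+o(1).\tag{10}$$

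The variables $Y_j$ and $Y_j'$ are independent, and $0\le Y_j\le n$. Apply (9) to the negated walk after time $n$. Uniformly for $0\le y\le n+b$, this gives
$$\mathbb P(Y'_j\le y)=(1+o(1))\,y\sqrt{\frac2{\pi mq}}+O(q^{-1/2}).$$
By time reversal, $Y_j$ is distributed as $V_{n-j}$. So $\mathbb EY_j=\sqrt{2m(n-j)/\pi}+o(\sqrt n)$, uniformly in $j$. The shifts by $\pm b$ change the probabilities by $O(b/\sqrt q)=o(q^{-1/3})$. Hence, in both products of (10), the $j$-th factor is
$$1-\frac2\pi\sqrt{\frac{n-j}q}+o(q^{-1/3}),$$
uniformly in $j$. The subtracted terms are $O(q^{-1/3})$, and their sum tends to $\frac2\pi\cdot\frac23x^{3/2}$. So both products tend to $\exp(-\frac4{3\pi}x^{3/2})$.

This limit is continuous in $x$, and whp $|N-\min_ju_j|=O(\log q)$. The claim follows. ∎

### 4.4 Below the threshold

A late node can be lost in two ways. Some earlier node may surround it, or some earlier node may have a supercritical density of children among the late nodes. These events have rates $\alpha_1$ and $\alpha_2$.

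*Proof of Theorem 1.4(a).* Fix $\theta\in(0,1)$. Choose $\eta$ so small that $\delta=m-(m+1)(\rho+\eta)>0$ and $\eta\log(1/\rho)\le\theta\alpha/8$.

*Step 1: localization.* For a regular DAG,
$$b\ge W_j(u_j)-W_j(q)\ge\delta(q-u_j)-(m+1)h .$$
By Proposition 4.4, whp every $U_j$ lies in the set $Q$ of the last $n_1=\lceil C_1\log q\rceil$ nodes, for a constant $C_1\ge1/\alpha$.

Put $S_j=\operatorname{ch}(j)\cap Q$. The functions $\phi_{\operatorname{ch}(j)}$ and $\phi_{S_j}$ agree on subsets of $Q$. So whp $U_j=U(S_j)$ for all $j$. By (3), the set $U(S_j)$ can be computed in the DAG induced on $Q$.

That DAG has distribution $\mathcal G(n_1,\rho)$, so whp it is $(\eta,h_1)$-regular with $h_1=O(\log\log q)$. We condition on this induced DAG only, assume that it is regular, and put $b_1=(m+2)h_1$. For $j\in Q$, the argument above places $U(S_j)$ among the last $O(\log\log q)$ nodes. For $j\notin Q$, the sets $S_j$ are independent copies of a random set $S$ that contains each node of $Q$ independently with probability $\rho$.

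*Step 2: upper bound.* Suppose that $i=\min U(S)$ satisfies $q-i\ge(1+\theta)\alpha^{-1}\log q-1$. Proposition 4.3, applied in the induced DAG, gives $u\in[i,q]$ with
$$\big|(i,u]\cap\operatorname{ch}(i)\setminus S\big|\le b_1\qquad\text{and}\qquad W_S(q)-W_S(u)\ge-b_1 .$$
For fixed $i$ and $u$ these two events are independent. By (R2), the first has probability at most
$$(n_1+1)^{b_1}\rho^{(\rho-\eta)(u-i)-h_1-b_1}.$$
The function $\rho e^s+(1-\rho)e^{-ms}$ attains its minimum $e^{-\alpha_2}$ at some $s>0$. By Markov's inequality, the second event has probability at most $e^{sb_1-\alpha_2(q-u)}$. The product of the two bounds is at most
$$q^{o(1)}\exp\big(-(1-\theta/8)\,\alpha\,(q-i)\big)\le q^{-1-\theta/2}$$
for large $q$.

Sum over the at most $n_1^2$ pairs $(i,u)$ and over $j$. Whp no $U_j$ contains a node $k\le q-(1+\theta)\alpha^{-1}\log q$. By (8), for every rival the rows of $B$ indexed by these nodes are rows of the identity. By (7), the corresponding rows of $\Lambda'_t$ and $\Lambda_t$ agree. This proves the claim on parents and weights.

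*Step 3: lower bound.* Let $Q_0$ be the set of the last $n_0=\lfloor(1-\theta)\alpha^{-1}\log q\rfloor$ nodes.

Suppose first that $\alpha=\alpha_1$. For $k\in Q_0$, property (R2) gives
$$\mathbb P\big(\overline{\{k\}}\subseteq S\big)\ge\rho^{(\rho+\eta)n_0+h_1+1}\ge q^{-1+\theta/2}$$
for large $q$. There are $q-n_1$ independent sets $S_j$, so whp every $k\in Q_0$ is surrounded by some $j$. By Remark 3.5, $q-N\ge n_0$.

Suppose now that $\alpha=\alpha_2$. Fix $\rho'\in(\rho_c,1)$ with $(1-\theta)D(\rho'\|\rho)\le(1-\theta/2)\alpha_2$. Call $S$ *dense* if, for every $v\le n_0$, the number of its elements among the first $v$ nodes of $Q_0$ is within $n_0^{2/3}$ of $\rho'v$.

If $S$ were drawn with probability $\rho'$, it would be dense whp, by Kolmogorov's inequality. On dense sets, the likelihood ratio between $\rho$ and $\rho'$ of the pattern $S\cap Q_0$ is $\exp(-n_0D(\rho'\|\rho)+O(n_0^{2/3}))$. Hence $S$ is dense with probability at least $q^{-1+\theta/3}$, and whp some $S_j$ is dense.

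For a dense set $S$ and $0\le v\le n_0$,
$$W_S(q-n_0+v)-W_S(q-n_0)\ge\big((m+1)\rho'-m\big)v-(m+1)n_0^{2/3}.$$
The coefficient of $v$ is positive. The first bound of Proposition 4.3 therefore forces $u\le q-n_0+o(n_0)$. The second bound then gives $|U(S)|\ge q-u-b_1\ge(1-o(1))n_0$.

In both cases, whp $q-N\ge(1-\theta-o(1))\alpha^{-1}\log q$. Since $\theta$ was arbitrary, Steps 2 and 3 finish the proof. ∎

**Remark 4.5.** When $\alpha=\alpha_1$, the proof shows that almost all the lost variables are surrounded nodes, which no number of soft interventions can identify. For $m=1$ this is the case for every $\rho\le0.16$. At these densities, to leading order, one soft intervention per node loses no more variables than arbitrarily many do.

## 5 Algorithm

When $\mathcal G$ is unknown, equation $j$ of (4) asks for a sparse solution of an underdetermined system, and there are exponentially many possible supports. Since the matrices $M_t$ are triangular, we can find the solution one coordinate at a time, looking only $O(\log q)$ coordinates ahead.

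Throughout this section $\rho<\rho_c$. Equivalently, the number
$$\beta=\max\Big\{(1-\rho)^2,\ \frac1{m+1}\Big\}$$
is less than $1-\rho$. We take $\eta\le(1-\rho-\beta)/4$ and assume that $\mathcal G$ is $(\eta,h)$-regular, with $h$ as in Proposition 4.2. Put $g=3h$, and let the window length $\ell$ be the least integer above $8g/(1-\rho-\beta)$.

### 5.1 Recovery of an order

The support of $M_1$ is the transitive closure of $\mathcal G$, so we can compute a topological order. It may differ from the order used to sample $\mathcal G$, but this does no harm.

**Proposition 5.1.** After relabeling by any topological order, (R1) holds with $g$ in place of $h$. So do the upper bounds in (R2) for $J\cap\operatorname{ch}(i)$ and $J\setminus(\operatorname{ch}(i)\cup\operatorname{ch}(j))$.

*Proof.* By (R3), the new and old labels of a node differ by less than $h$. Suppose $V$ precedes $V'$ in the new order and both have size $3h$. Then the first $h$ nodes of $V$ precede all of $V'$ in the old order. This gives (R1).

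A new interval $[v,v']$ consists of the old interval $[v+h,v'-h]$ and at most $2h$ other nodes. Nodes with new label less than $v$ have old label less than $v+h$. This gives the upper bounds. ∎

From now on we use the new labels.

### 5.2 Recovery of parameters

Fix $j<i\le q-\ell$, and let $\lambda=\Lambda_0e_j$ and $J=[i,i+\ell)$. For $x\in\mathbb R^{(j,q]}$, define
$$R(x)=\big\{k\in J:\ x_k=0\text{ and }(M_t(e_j-x))_k=0\text{ for all }t\in[m]\big\}.$$
These are the nodes of the window that are not children of $j$ if we take $x$ as the $j$-th column of $\Lambda_0$. The set $R(x)$ depends only on the coordinates $x_k$ with $k<i+\ell$, and $R(\lambda)=J\setminus\operatorname{ch}(j)$. The next result says that a single wrong weight forces extra edges within the window.

**Proposition 5.2.** If $x_k=\lambda_k$ for all $k<i$ and $x_i\ne\lambda_i$, then $|R(x)|<|R(\lambda)|$.

*Proof.* Let
$$c=(I-\Lambda_0)^{-1}(e_j-x)=e_j+(I-\Lambda_0)^{-1}(\lambda-x).$$
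The only non-zero coordinate of $c$ before $i$ is $c_j=1$. The set $T=\{k\in J:c_k\ne0\}$ contains $i$. Put $T^+=T\cup\{j\}$ and $R'=R(x)\cap\overline{T^+}$.

By (1), the vector $(I-\Lambda_t)c=(I-M_t)(e_j-x)$ vanishes on $R(x)$. So
$$c_k=\sum_{l\in\operatorname{pa}(k)\cap T^+}(\Lambda_t)_{kl}\,c_l\qquad\text{for }k\in R',\ 0\le t\le m .$$
None of these sums is empty. For $k\in T$ this is because $c_k\neq0$, and otherwise it is because $k$ is a child of a node in $T^+$.

Different equations involve disjoint sets of weights. So the equations express $(m+1)|R'|$ weights as rational functions of the other weights and of the $|T|$ numbers $c_k$, $k\in T$. The weights are algebraically independent, so comparing transcendence degrees gives
$$(m+1)|R'|\le|T|.\tag{11}$$

Let $u$ be the $g$-th smallest element of $T$, or $u=\max J$ if $|T|<g$. Put $J_1=(i,u]$ and $J_2=(u,\max J]$, so that $|T|\le g+|J_2|$. We apply Proposition 5.1. Fewer than $g$ nodes of $J_2$ lie outside $\overline{T^+}$. Since $i,j\in T^+$, at most $((1-\rho)^2+\eta)|J_1|+g$ nodes of $J_1$ lie outside $\overline{T^+}$. With (11), this gives
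$$|R(x)|\le\frac{g+|J_2|}{m+1}+\big((1-\rho)^2+\eta\big)|J_1|+2g\le(\beta+\eta)\ell+3g .$$
On the other hand, $|R(\lambda)|\ge(1-\rho-\eta)\ell-g$. So $|R(\lambda)|-|R(x)|\ge(1-\rho-\beta)\ell/2-4g>0$. ∎

*Proof of Theorem 1.5.* Whp the DAG is regular. Fix $j$, and suppose that $\lambda_k$ is known for $k<i$. For each $R\subseteq J$, the condition $R\subseteq R(x)$ is a linear system in the coordinates of $x$ in $J$. Trying all $2^\ell$ subsets finds an extension $x$ that maximizes $|R(x)|$. By Proposition 5.2, it has $x_i=\lambda_i$. By induction we find $\lambda_i$ for all $i\le q-\ell$, and hence the children of $j$ among these nodes.

This leaves at most $2^\ell$ candidates $S\subseteq(j,q]$ for $\operatorname{ch}(j)$. Among those with $\mu_j\in L(S)$, choose one that minimizes $\dim L(S)$. The true set is one of them, so Proposition 3.2 gives $L(S)=L(\operatorname{ch}(j))$. The DAG $\mathcal H$ with these child sets satisfies (6), so it is the DAG of a rival.

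A model and its rival have the same identifiable variables. We can therefore list them by applying Theorem 1.6(b) to $\mathcal H$. Finally, take any solution $\Lambda'$ of (4) supported on $\mathcal H$. Since $\mathcal H\subseteq\mathcal G^*$, it satisfies (8). So the $k$-th row of $(I-\Lambda'_0)^{-1}$ is correct for every identifiable $Z_k$.

The number of operations is $2^\ell q^{O(1)}$, and $\ell=O(\log q)$. ∎

## 6 Outlook

For random latent DAGs, the non-identifiability of LCD under soft interventions affects either a logarithmic number of nodes or nearly all of them, with the change at density $m/(m+1)$. Our asymptotic results keep the density fixed, while Theorem 1.6 applies to all DAGs.

**Problem 6.1.** Find the limiting fraction of identifiable variables in $\mathcal G(q,c/q)$, as a function of $c$ and $m$.

All our results concern exact distributions. Algorithm 1 uses exact arithmetic, and our bound on the exponent of its running time diverges as $\rho$ approaches $\rho_c$. We make no claim about its numerical stability.

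**Problem 6.2.** For which densities can most latent variables be estimated from polynomially many samples? Is this threshold also $m/(m+1)$?

## References

[BE84] A. B. Barak and P. Erdős. On the maximal number of strongly independent vertices in a random acyclic directed graph. *SIAM J. Algebraic Discrete Methods* 5, 1984.

[CLW26] H. Chen, L. Liu and Y. G. Wang. Linear causal representation learning by topological ordering, pruning, and disentanglement. *ICML*, 2026. arXiv:2509.22553.

[DJM13] D. L. Donoho, A. Javanmard and A. Montanari. Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. *IEEE Trans. Inform. Theory* 59, 2013.

[DM58] A. L. Dulmage and N. S. Mendelsohn. Coverings of bipartite graphs. *Canad. J. Math.* 10, 1958.

[Edm67] J. Edmonds. Systems of distinct representatives and linear algebra. *J. Res. Nat. Bur. Standards* 71B, 1967.

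[JS23] J. Jin and V. Syrgkanis. Learning causal representations from general environments: identifiability and intrinsic ambiguity. arXiv:2311.12267, 2023.

[LMS24] P. Leyes Carreno, C. Meroni and A. Seigal. Linear causal disentanglement via higher-order cumulants. arXiv:2407.04605, 2024.

[Mar39] J. Marcinkiewicz. Sur une propriété de la loi de Gauss. *Math. Z.* 44, 1939.

[Nag70] S. V. Nagaev. On the convergence speed of distribution of maximum sums of independent random variables. *Teor. Veroyatnost. i Primenen.* 15(2):320–325, 1970.

[Ore55] O. Ore. Graphs and matching theorems. *Duke Math. J.* 22, 1955.

[Sch96] L. J. Schulman. Coding for interactive communication. *IEEE Trans. Inform. Theory* 42, 1996.

[SHHK06] S. Shimizu, P. O. Hoyer, A. Hyvärinen and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *J. Mach. Learn. Res.* 7, 2006.

[SSBU23] C. Squires, A. Seigal, S. Bhate and C. Uhler. Linear causal disentanglement via interventions. *ICML*, 2023. arXiv:2211.16467.

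[VAS+23] B. Varıcı, E. Acartürk, K. Shanmugam, A. Kumar and A. Tajer. Score-based causal representation learning with interventions. arXiv:2301.08230, 2023.

[Woz57] J. M. Wozencraft. *Sequential decoding for reliable communication.* MIT Research Laboratory of Electronics, Technical Report 325, 1957.

[ZSG+23] J. Zhang, C. Squires, K. Greenewald, A. Srivastava, K. Shanmugam and C. Uhler. Identifiability guarantees for causal disentanglement from soft interventions. *NeurIPS*, 2023. arXiv:2307.06250.

## A Pseudocode

**Algorithm 1** (Recovery from soft interventions)

*Input:* matrices $A,M_1,\dots,M_m$ and the window length $\ell$ of Section 5.

*Output:* a DAG $\mathcal H$, parameters $F',\Lambda'_0,\dots,\Lambda'_m$, and the identifiable variables.

1. Relabel the nodes by a topological order of the support of $M_1$.
2. For $j=1,\dots,q$:
   1. Set $\hat\lambda\leftarrow0$.
   2. For $i=j+1,\dots,q-\ell$, find a largest $R\subseteq[i,i+\ell)$ for which the linear system
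      $$x_k=\hat\lambda_k\ \ (k<i),\qquad x_k=0,\ \ (M_t(e_j-x))_k=0\ \ (k\in R,\ t\in[m])$$
      has a solution $x$, and set $\hat\lambda_i\leftarrow x_i$.
   3. List the sets $S\subseteq(j,q]$ with $S\cap[q-\ell]=\operatorname{supp}\hat\lambda$ and $\mu_j\in L(S)$. If there are none, stop and report failure.
   4. Let $\operatorname{ch}_{\mathcal H}(j)$ be a listed set that minimizes $\dim L(S)$.
3. Find a solution $\Lambda'_0,\dots,\Lambda'_m$ of (4) supported on $\mathcal H$, and set $F'\leftarrow A(I-\Lambda'_0)$.
4. Compute the sets $U_j$ of $\mathcal H$.
5. Return $\mathcal H$, the parameters, and the rows of $(I-\Lambda'_0)^{-1}$ indexed by $[q]\setminus\bigcup_jU_j$.
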